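\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NCex}{\mathsf{NC}^{\mathrm{ex}}}
\newcommand{\NCap}{\mathsf{NC}^{\mathrm{ap}}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Exact Symmetry Is Exponentially Expensive\\ for Smooth Neural Networks of Any Depth}
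\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetry can be imposed on a model exactly or approximately. Tahmasebi and Weber showed that the first option is exponentially more expensive when it is achieved by averaging over the group. A good architecture, however, can be exactly invariant with no averaging at all. We therefore ask: \emph{How large must an exactly symmetric neural network be, if its depth, wiring and weights are unrestricted?} We prove an unconditional exponential separation for networks with tanh, logistic, SiLU or GELU activations. There are tasks, invariant under a finite group $G$, that need $|G|^{\Omega(1)}$ neurons under exact symmetry, while $\mathcal{O}(\log|G|)$ neurons suffice for every positive symmetry error. The proof rests on a structure theorem with no genericity assumption: once redundant neurons are removed, every symmetry of the function computed by such a network permutes its neurons, up to sign. It follows that an exactly invariant network of polynomial size on graphs is limited to a constant level of the Weisfeiler--Leman hierarchy, however it is designed. Approximately invariant networks of polynomial size decide every polynomial-time graph property.
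\end{abstract}

\section{Introduction}

Many learning problems come with a group of transformations that leave the target unchanged, such as relabelings of a graph or rotations of a molecule. \emph{Geometric machine learning} offers two ways to use this knowledge. One can insist on \emph{exact symmetry}, through equivariant layers \citep{cohen,maron}, frames \citep{puny} or canonicalization \citep{kaba}. Or one can take an unconstrained network and settle for \emph{approximate symmetry}, obtained by data augmentation or by averaging over a few transformations.

\citet{tw} gave a theoretical comparison of the two options. They count how many transformed copies of a black-box model must be averaged to make it symmetric under a finite group $G$. On rich function classes, exact symmetry takes $|G|$ copies, and error $\varepsilon$ takes $\mathcal{O}(\log|G|/\varepsilon)$.

Their lower bound concerns one method, and other methods can be far cheaper. For the symmetric group $S_d$ acting on $\R^d$, exact averaging takes $d!$ copies, whereas sum pooling \citep{zaheer} is exactly invariant at a cost linear in $d$. The known limits of graph neural networks \citep{xu,morris,geerts} also concern particular architectures. Neither kind of result excludes a small network whose asymmetric parts cancel exactly. This leads to our question: \emph{Is exact symmetry expensive in itself, or only when it is achieved by the known methods?}

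We measure a network by its number of neurons and leave its depth, wiring and real weights unrestricted. Superpolynomial lower bounds for computing explicit Boolean functions in such a model are out of reach. Exact symmetry, however, is an identity between analytic functions, and we show that the standard smooth activations admit no unexpected identities. Informally, our main result is the following.

\begin{tcolorbox}
For smooth neural networks of any depth, exact symmetry can require $|G|^{\Omega(1)}$ neurons on a task where $\mathcal{O}(\log|G|)$ neurons achieve arbitrarily small symmetry error.
\end{tcolorbox}

Our contributions are as follows.
\begin{itemize}
\item We determine all exactly equivariant networks with these activations. After pruning, they are the networks built by weight sharing (Theorem~\ref{thm:structure}). For GELU, the main part of this theorem also holds with multiplication gates.
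\item We show that, for these networks, the Weisfeiler--Leman barrier follows from exact invariance alone (Theorem~\ref{thm:wl}).
\item We show that approximate symmetry costs no more than computing the task, up to a constant factor (Theorem~\ref{thm:approx}), and we prove the exponential separation (Theorem~\ref{thm:sep}).
\end{itemize}
Both smoothness and exactness are needed. Theorem~\ref{thm:approx} shows that the lower bounds fail for ReLU, and that they fail for every positive symmetry error.

\section{Related Work}

The closest work is that of \citet{tw}, whose upper bound is a form of the theorem of \citet{ar}. \citet{twj} apply sparse averaging to data augmentation. \citet{dym} show that a continuous canonicalization often does not exist, and they bound the size of continuous weighted frames. These are results about black-box symmetrization.

Whether an equivariant network must have equivariant layers has been studied by \citet{elesedy}, by \citet{agrawal} for shallow ReLU networks, and by \citet{bokman}, who find counterexamples for ReLU. \citet{shahverdi} derive layerwise equivariance from the \emph{assumption} that the parameters are identifiable from the function. We take the same step, after proving identifiability. For tanh, identifiability is due to \citet{sussmann} with one hidden layer, to \citet{fefferman} for generic deep networks, and to \citet{vb} for arbitrary architectures. The tanh and logistic cases of Theorem~\ref{thm:structure}(i) are thus essentially known. To our knowledge, the cases of SiLU, GELU and gated GELU networks, with arbitrary depth and weights, are new. Our proof uses the method of differential forms of \citet{ax} and \citet{rosenlicht}. Its treatment of the error function is in the spirit of \citet{ssc} and \citet{bcfn}.

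Our route from structure to lower bounds comes from the theory of \emph{symmetric circuits} \citep{ad,dw}, where the group is required to permute the gates. That theory supplies the idea of giving each gate a small support and then using the pebble game of \citet{hella}. Our hard instances are those of \citet{cfi}. Here the symmetry of the circuit is a conclusion and not a hypothesis. That approximately invariant models can exceed the Weisfeiler--Leman hierarchy is known \citep{abboud}.

\section{Problem Statement}

\subsection{Preliminaries and Notation}

We write $[n]=\{1,\dots,n\}$, and $\Alt(n)$ is the alternating group. A permutation group $G\le S_d$ acts on $\R^d$ by permuting coordinates. A \emph{task} is a $G$-invariant function $f:\{0,1\}^d\to\{0,1\}$. For graphs, $G=S_n$ acts on $\R^{n\times n}$ by permuting rows and columns simultaneously.

\subsection{Networks}

\begin{definition}[Network]
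Fix an activation $\sigma:\R\to\R$. A \emph{network} is a finite list of functions on $\R^d$ that starts with $1,x_1,\dots,x_d$. Each later entry is one of the following:
\begin{itemize}
\item a real linear combination of earlier entries;
\item a \emph{neuron} $\sigma(u)$, whose \emph{preactivation} $u$ is an earlier entry;
\item a product of two earlier entries.
\end{itemize}
Some entries are designated as outputs. The \emph{size} is the number of neurons. A network without products is \emph{plain}.

Give the initial entries degree $1$. A linear combination has the largest degree of its terms, a neuron has the degree of its preactivation, and degrees add under products. The \emph{degree} $\Delta$ of the network is the largest degree of an entry.
\end{definition}

Plain networks have $\Delta=1$ at every depth. They include multilayer perceptrons, residual and convolutional networks, and graph networks with linear equivariant layers. Products model gating and linear attention. A network with $L$ rounds of products has $\Delta\le2^L$.

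\subsection{Neuron Complexity}

\begin{definition}[Neuron Complexity]
A function $F:\R^d\to\R$ \emph{solves} a task $f$ if $|F-f|\le1/3$ on $\{0,1\}^d$. Its \emph{symmetry error} is
\[
\sup\big\{|F(gx)-F(x)| : g\in G,\ x\in[0,1]^d\big\}.
\]
We let $\NCap(f,\varepsilon)$ be the least size of a plain network that solves $f$ with symmetry error at most $\varepsilon$, and we put $\NCex(f)\coloneqq\NCap(f,0)$.
\end{definition}

Symmetry is required on real inputs and not only on Boolean ones, as it is for the usual equivariant architectures. Our activations are analytic, so zero symmetry error is the same as invariance on all of $\R^d$.

\subsection{Properties of Neuron Complexity}

\begin{proposition}\label{prop:basic}
For every task $f$ and every $\varepsilon>0$,
\[
\NCap(f,\varepsilon)\;\le\;\NCex(f)\;\le\;|G|\cdot\NCap(f,\varepsilon).
\]
\end{proposition}

The first inequality is immediate. For the second, if $F$ solves $f$, then so does its average over $G$, which is invariant and uses $|G|$ copies of $F$. The question is whether some other construction always avoids the factor $|G|$.

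\section{Main Results}

\subsection{Assumptions and Definitions}

\begin{assumption}[Activation]\label{as:act}
The activation is $\sigma(z)=a\psi(z)+bz+c$ with $a\ne0$. Here $\psi(z)=z^\kappa\theta(z)$ with $\kappa\in\{0,1\}$, and $\theta$ is of one of two types:
\begin{itemize}
\item \emph{tanh type}: $\theta(z)=\tanh p(z)$, for an odd, strictly increasing real polynomial $p$;
\item \emph{erf type}: $\theta(z)=\erf(\lambda z)$, with $\lambda>0$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. The tanh type includes tanh, the logistic function, SiLU, and the usual tanh approximation of GELU. The erf type includes GELU. In all cases $\psi$ is odd or even. We call a network \emph{admissible} if it is plain, or if $\sigma$ is of erf type.

\begin{definition}[Chain]
A \emph{chain} of degree $\Delta$ is a list of functions $u_1,\dots,u_m$ on $\R^d$ in which each $u_j$ is a real polynomial of degree at most $\Delta$ in $x_1,\dots,x_d,\psi(u_1),\dots,\psi(u_{j-1})$. It \emph{computes} $F$ if each coordinate of $F$ is such a polynomial in $x_1,\dots,x_d,\psi(u_1),\dots,\psi(u_m)$. It is \emph{reduced} if no $u_j$ is constant and $u_i\ne\pm u_j$ for $i\ne j$.
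\end{definition}

\begin{definition}[$K$-Equivalence]\label{def:equiv}
Matrices $A,B\in\R^{n\times n}$ are \emph{$K$-equivalent} if there is a nonempty family $\mathcal{W}$ of partial injections of $[n]$, closed under restriction, with two properties.
\begin{itemize}
\item Every $\tau\in\mathcal{W}$ satisfies $A_{ij}=B_{\tau(i)\tau(j)}$ for all $i,j$ in its domain.
\item Every $\tau\in\mathcal{W}$ defined at fewer than $K$ points extends to a bijection $\phi$ of $[n]$ such that $\tau\cup\{i\mapsto\phi(i)\}\in\mathcal{W}$ for all $i$.
\end{itemize}
\end{definition}

For graphs, this says that the $(K-1)$-dimensional Weisfeiler--Leman test does not distinguish $A$ from $B$ \citep{cfi,hella}.

\subsection{The Structure of Exactly Symmetric Networks}

\begin{theorem}[Symmetries Permute Neurons]\label{thm:structure}
Let $F:\R^d\to\R^{d'}$ be computed by an admissible network of size $s$ and degree $\Delta$. Then $F$ is computed by a reduced chain $u_1,\dots,u_m$ of degree $\Delta$, made of $m\le s$ preactivations of that network, with the following properties.
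\begin{enumerate}
\item[(i)] The set $U(F)\coloneqq\{\pm u_1,\dots,\pm u_m\}$ depends only on $F$ and $\sigma$, and not on the network.
\item[(ii)] If $g$ and $\rho$ are invertible affine maps with $F\circ g=\rho\circ F$, then $u\mapsto u\circ g$ permutes $U(F)$.
\item[(iii)] If the network is plain, the units $\psi(u_j)$ can be arranged in layers with skip connections so that every such $g$ acts on each layer by a signed permutation, and all affine maps between layers are equivariant.
\end{enumerate}
\end{theorem}

The theorem and the next corollary are proved in Appendix~\ref{app:structure}.

\begin{corollary}[Rotations]\label{cor:rot}
If an admissible network $F$ is equivariant under a connected group of affine maps, then every $u\in U(F)$ is invariant. In particular, a plain $SO(3)$-equivariant network on point clouds in $\R^{3\times n}$ computes an affine map, and a plain invariant one computes a constant.
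\end{corollary}

For finite groups, exactly invariant networks can solve every task, and the issue is their size.

\begin{theorem}[Exact Symmetry Forces the Weisfeiler--Leman Barrier]\label{thm:wl}
Let $n\ge10$, $k\ge2$ and $K\coloneqq(\Delta+1)k\le n/2$. Let $F:\R^{n\times n}\to\R$ be $S_n$-invariant and computed by an admissible network of degree $\Delta$ and size less than $\frac12\binom nk$. Then $F(A)=F(B)$ whenever $A$ and $B$ are $K$-equivalent.
\end{theorem}

The proof is in Appendix~\ref{app:wl}. For fixed $k$ and large $n$, a plain invariant network with $\mathcal{O}(n^{k-1})$ neurons is therefore no stronger than the $(2k-1)$-dimensional test. Higher-order graph networks match the $k$-dimensional test at size $n^{\mathcal{O}(k)}$ \citep{maron}, so their exponent is optimal up to a constant factor among all plain networks.

\subsection{An Exponential Separation}

\begin{theorem}[Neuron Complexity of Approximate Symmetry]\label{thm:approx}
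Suppose that a task $f$ has a Boolean circuit with $T$ binary AND gates and any number of NOT gates. Then
\[
\NCap(f,\varepsilon)\;\le\;5\,(T+5d+1)\qquad\text{for every }\varepsilon>0.
\]
Moreover, an exactly invariant ReLU network with $T+5d+1$ neurons solves $f$.
\end{theorem}

The proof is in Appendix~\ref{app:approx}. The bound depends on neither $G$ nor $\varepsilon$.

\begin{theorem}[Neuron Complexity of Exact Symmetry]\label{thm:sep}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For infinitely many $d$, there are a group $G\le S_d$ with $\log|G|=\Theta(d)$ and an explicit task $f$ with
\[
\NCex(f)\ge\tfrac12|G|^{c}-1,
\qquad
\NCap(f,\varepsilon)=\mathcal{O}(\log|G|)\quad\text{uniformly in }\varepsilon>0.
\]
\item[(b)] For infinitely many $n$, there is a task $f$ on $n$-vertex graphs with
\[
\NCex(f)\ge\tfrac12\,2^{cn}-1,
\qquad
\NCap(f,\varepsilon)=n^{\mathcal{O}(1)}\quad\text{uniformly in }\varepsilon>0.
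\]
\end{enumerate}
Both lower bounds hold for all admissible networks of degree $\Delta$, with $c/\Delta$ in place of $c$.
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Together with Proposition~\ref{prop:basic}, it answers our question.

\begin{tcolorbox}
In the worst case, making a smooth network exactly symmetric multiplies its size by $|G|^{\Theta(1)}$. Averaging over the whole group is then optimal, up to the constant in the exponent, among all choices of depth, wiring and weights.
\end{tcolorbox}

\begin{remark}
On these tasks, consider plain networks of a fixed size below $\NCex(f)$ that solve $f$ with symmetry error tending to zero. Write each preactivation and the output as one affine function of the inputs and earlier neurons. The weights must diverge, since a convergent subsequence would give an exactly invariant solution of the same size.
\end{remark}

\section{Proof Sketch}

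\subsection{Proof Sketch for Theorem~\ref{thm:structure}}

The key fact is that the units $\psi(u_j)$ of a reduced chain are independent. For the tanh type, they are rational functions of $x$ and of finitely many exponentials. By the theorem of Ax, a basis of these exponentials can be treated as independent variables. In any linear relation, one unit then has a pole that no other unit can cancel. GELU has no poles, so we instead attach a differential form to each error function. An algebraic relation would give a rational solution of $h'-2wh=1$, which does not exist.

By independence, the expression of $F$ in terms of the units is unique. Hence $F$ determines the units it uses, they determine the units they use, and so on. A symmetry of $F$ must preserve this canonical set.

\subsection{Proof Sketch for Theorems~\ref{thm:wl} and~\ref{thm:sep}}

In an invariant network of size $s$, each element of $U(F)$ has an orbit of size at most $2s$. Its stabilizer therefore has small index, and contains all the relevant even permutations that fix a small set of vertices. Thus each neuron can single out only a few vertices.

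We choose two inputs that encode systems of parity equations on an expander, one solvable and one not. The violated equation can be moved away from any small set of vertices. An induction along the chain shows that no neuron distinguishes the inputs. A circuit that may break the symmetry only has to add up the equations.

\section{Conclusion and Future Directions}

For networks with the standard smooth activations, the exponential gap between exact and approximate symmetry is not specific to averaging. These networks can be exactly symmetric only by sharing weights, and weight sharing can be exponentially costly.

Our proofs do not cover softmax attention, normalization layers, softplus, or products combined with tanh-type activations. These operations satisfy further identities, so Theorem~\ref{thm:structure} would need a different form. Whether Theorem~\ref{thm:wl} holds for transformers of bounded depth is open. It would also be useful to know how fast the weights of a small network must grow as its symmetry error tends to zero.

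\clearpage
\appendix

\section{Background for Proofs}

\subsection{Differential Forms}

Let $\M$ be the fraction field of the ring of complex-valued real-analytic functions on $\R^d$. It carries the derivations $\partial_1,\dots,\partial_d$, whose common constants are $\C$. Let $\Omega$ be the $\M$-vector space of K\"ahler differentials of $\M$ over $\C$, with universal derivation $\mathrm{d}$. These are algebraic objects, distinct from differential forms on $\R^d$. For example, $\mathrm{d}e^{x_1}\ne e^{x_1}\mathrm{d}x_1$. We use the exterior derivative $\mathrm{d}:\Omega\to\Lambda^2\Omega$ and three standard facts \citep{ax,rosenlicht}.

\begin{enumerate}
\item[(F1)] The forms $\mathrm{d}f_1,\dots,\mathrm{d}f_N$ are linearly independent over $\M$ if and only if $f_1,\dots,f_N$ are algebraically independent over $\C$.
\item[(F2)] Each $\partial=\partial_k$ induces an $\M$-linear map $\iota_\partial:\Omega\to\M$ with $\iota_\partial(\mathrm{d}f)=\partial f$, and an additive map $\mathcal{L}_\partial:\Omega\to\Omega$ with $\mathcal{L}_\partial(f\,\mathrm{d}h)=\partial f\,\mathrm{d}h+f\,\mathrm{d}(\partial h)$.
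\item[(F3)] If $\lambda_1,\dots,\lambda_N\in\C$ are linearly independent over $\Q$, and $\sum_k\lambda_k\,\mathrm{d}T_k/T_k=\mathrm{d}h$ with $T_k\in\M^\times$ and $h\in\M$, then every $T_k$ lies in $\C$.
\end{enumerate}

\subsection{Subgroups of Small Index}

\begin{lemma}[{\citealp[Theorem 5.2B]{dm}}]\label{lem:dm}
Let $n\ge10$ and $1\le k\le n/4$. If $H\le S_n$ has index less than $\binom nk$, then there is a set $S\subseteq[n]$ with $|S|<k$ such that $H$ contains every even permutation fixing $S$ pointwise.
\end{lemma}

\begin{lemma}\label{lem:power}
A subgroup $H\le\Alt(8)^m$ of index $N$ contains all but at most $2\log_2N$ of the $m$ direct factors.
\end{lemma}

\begin{proof}
Let $H_i^+$ consist of the elements of $H$ that are trivial in all coordinates before $i$, and $H_i^-$ of those trivial in all coordinates after $i$. Let $P_i^\pm$ be the projection of $H_i^\pm$ to coordinate $i$. Then $|H|=\prod_i|P_i^+|=\prod_i|P_i^-|$, so
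\[
N^2=\prod_i\,[\Alt(8):P_i^+]\,[\Alt(8):P_i^-].
\]
Commutators of $H_i^+$ with $H_i^-$ lie in the $i$th factor. If $P_i^+=P_i^-=\Alt(8)$, they generate that factor, because $\Alt(8)$ is perfect. Hence each factor not contained in $H$ contributes at least $2$ to the product.
\end{proof}

\section{Independence of Neurons}

\begin{proposition}\label{prop:indep}
Let $u_1,\dots,u_m$ be a reduced chain.
\begin{enumerate}
\item[(a)] For the tanh type, $1,x_1,\dots,x_d,\psi(u_1),\dots,\psi(u_m)$ are linearly independent over $\C$.
\item[(b)] For the erf type, $x_1,\dots,x_d,\psi(u_1),\dots,\psi(u_m)$ are algebraically independent over $\C$.
\end{enumerate}
\end{proposition}

Both parts use the next lemma. Its case $m=0$ is a form of the theorem of \citet{ax}.

\begin{lemma}\label{lem:ax}
Let $v_1,\dots,v_r,w_1,\dots,w_m:\R^d\to\R$ be analytic. Assume the following:
\begin{itemize}
\item the $v_i$ are linearly independent over $\Q$ modulo constants;
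\item the $w_j$ are nonconstant and pairwise distinct up to sign;
\item each $w_j^2$ is an integer combination of the $v_i$ plus a constant.
\end{itemize}
Put $t_i=e^{v_i}$ and $y_j=\int_0^{w_j}e^{-z^2}dz$. Then $\C(x,v,t,w,y)$ has transcendence degree at least $d+r+m$ over $\C$.
\end{lemma}

\begin{proof}
Write $-w_j^2=\sum_ia_{ji}v_i+\text{const}$, with $a_j\in\Z^r\setminus\{0\}$. Put $E_j=e^{-w_j^2}$, a constant multiple of the monomial $t^{a_j}$. Define
\[
\alpha_i=\frac{\mathrm{d}t_i}{t_i}-\mathrm{d}v_i,
\qquad
\gamma_j=\frac{\mathrm{d}E_j}{E_j}+2w_j\,\mathrm{d}w_j=\sum_ia_{ji}\alpha_i,
\qquad
\beta_j=\mathrm{d}y_j-E_j\,\mathrm{d}w_j-y_j\gamma_j .
\]
Every $\iota_{\partial_k}$ annihilates these forms, while $\iota_{\partial_k}(\mathrm{d}x_l)=\delta_{kl}$. By (F1), it therefore suffices to show that the $\alpha_i$ and $\beta_j$ are linearly independent over $\M$.

\emph{Step 1: reduction to constant coefficients.} For each $\partial=\partial_k$ we have $\mathcal{L}_\partial\alpha_i=\mathrm{d}(\partial t_i/t_i-\partial v_i)=0$. Since $\partial y_j=E_j\partial w_j$ and $\partial E_j=-2w_jE_j\partial w_j$, we also have
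\[
\mathcal{L}_\partial\beta_j=\partial w_j\,\big(\mathrm{d}E_j+2w_jE_j\,\mathrm{d}w_j-E_j\gamma_j\big)=0.
\]
Suppose that a subfamily of the $\alpha_i,\beta_j$ is dependent over $\M$. Take a shortest relation and scale one coefficient to $1$. Applying $\mathcal{L}_\partial$ gives a shorter relation, which must be trivial. Thus all coefficients are constants, and the subfamily is dependent over $\C$.

\emph{Step 2: the $\alpha_i$ are independent.} Suppose that $\sum_ic_i\alpha_i=0$ with $c_i\in\C$. Write $c_i=\sum_k\lambda_kn_{ik}$, with integers $n_{ik}$ and with the $\lambda_k$ independent over $\Q$. Put $T_k=\prod_it_i^{n_{ik}}$. Then $\sum_k\lambda_k\,\mathrm{d}T_k/T_k=\mathrm{d}(\sum_ic_iv_i)$. By (F3), each $\sum_in_{ik}v_i$ is constant. Hence all $n_{ik}$ vanish, and so do all $c_i$.

\emph{Step 3: a minimal relation involves only one exponential.} Suppose that the whole family is dependent. Choose a nontrivial relation
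\begin{equation}\label{eq:rel}
\alpha+\sum_{j\in J}b_j\beta_j=0,
\qquad \alpha\in\operatorname{span}_\C\{\alpha_i\},\quad b_j\in\C^\times,
\end{equation}
with $J$ as small as possible. By Step 2, $J$ is nonempty, and we may assume that $1\in J$ and $b_1=1$. By minimality and Step 1, the $\alpha_i$ together with the $\beta_j$ for $j\in J\setminus\{1\}$ are independent over $\M$.

We have $\mathrm{d}\alpha_i=0$ and
\[
\mathrm{d}\beta_j=-\mathrm{d}E_j\wedge\mathrm{d}w_j-\mathrm{d}y_j\wedge\gamma_j=\gamma_j\wedge\beta_j .
\]
Apply the operator $\omega\mapsto\mathrm{d}\omega-\gamma_1\wedge\omega$ to \eqref{eq:rel}. This gives
\[
\sum_{j\in J\setminus\{1\}}b_j\,(\gamma_j-\gamma_1)\wedge\beta_j-\gamma_1\wedge\alpha=0 .
\]
By independence, every term vanishes. So $\gamma_j=\gamma_1$ for $j\in J$, and, as $\gamma_1\ne0$, we have $\alpha=c\gamma_1$ for some $c\in\C$.

Write $w=w_1$ and $E=E_1$. For $j\in J$ we now have $a_j=a_1$. Therefore $w_j^2=w^2+e_j$ and $E_j=\exp(-e_j)E$ for a constant $e_j$. For $j\ne1$ this constant is nonzero, because $w_j\ne\pm w$.

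\emph{Step 4: a rational solution of an unsolvable equation.} Put $h=(\sum_{j\in J}b_jy_j-c)/E$ and $b_j'=b_j\exp(-e_j)$. Divide \eqref{eq:rel} by $E$ and use $w_j\,\mathrm{d}w_j=w\,\mathrm{d}w$ to get
\[
\mathrm{d}h-2wh\,\mathrm{d}w=\Big(1+\sum_{j\in J\setminus\{1\}}b_j'\,\frac{w}{w_j}\Big)\mathrm{d}w .
\]
By (F1), $h$ is algebraic over $\C(w)$. Let $L$ be the finite extension of $\C(w)$ generated by $h$ and the $w_j$ with $j\in J$. The derivative in $w$ extends uniquely to $L$, and
\[
h'-2wh=1+\sum_{j\in J\setminus\{1\}}b_j'\,\frac{w}{w_j}.
\]
Apply the normalized trace from $L$ to $\C(w)$, which commutes with the derivative. For $j\ne1$, the polynomial $w^2+e_j$ is not a square in $\C(w)$, so $w/w_j$ has trace zero. We obtain a rational function $R$ with $R'-2wR=1$.

This $R$ has no finite pole, since $R'$ would have a pole of higher order there. So $R$ is a nonzero polynomial, and $R'-2wR$ has positive degree. This is a contradiction.
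\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}(b)]
Put $w_j=\lambda u_j$. Modulo constants, the functions $w_j^2$ generate a finitely generated torsion-free abelian group. Let $v_1,\dots,v_r$ represent a basis of it, and apply Lemma~\ref{lem:ax}.

Each $\psi(u_j)$ is a nonzero constant times $u_j^\kappa y_j$. By induction along the chain, all $w_j$ lie in $\C[x,y]$, and hence so do all $v_i$. The field in the lemma is thus generated by the $d+r+m$ elements $x,t,y$, which must be algebraically independent. Finally, each $u_j$ is a nonzero polynomial in $x$ and the $\psi(u_i)$, so $\C(x,\psi(u_1),\dots,\psi(u_m))=\C(x,y)$. This field has transcendence degree $d+m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}(a)]
Put $q_j=2p(u_j)$, so that
\[
\psi(u_j)=u_j^\kappa\Big(1-\frac{2}{1+e^{q_j}}\Big).
\]
Since $p$ is odd and injective, the $q_j$ are nonconstant and pairwise distinct up to sign.

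\emph{Step 1: independent variables.} Let $\Lambda$ be the free abelian group generated by the $q_j$ modulo constants. Let $\Lambda_j$ be its intersection with the rational span of $q_1,\dots,q_j$. These subgroups form a flag of direct summands, whose ranks $r(j)$ increase by at most one at each step. Choose real functions $v_1,\dots,v_r$ such that $v_1,\dots,v_{r(j)}$ represent a basis of $\Lambda_j$ for every $j$. Put $t_i=e^{v_i}$ and $L_i=\C(x,t_1,\dots,t_i)$. Then
\[
e^{q_j}=c_jt^{a_j},\qquad c_j>0,\quad a_j\in\Z^r\setminus\{0\}.
\]
By induction along the chain, $u_j\in L_{r(j-1)}$ and $\psi(u_j)\in L_{r(j)}$.

Let $j$ be the first index with $r(j)=i$. Then $v_i$ is a rational combination of $q_1,\dots,q_j$ plus a constant, so $v_i\in L_{i-1}$. Lemma~\ref{lem:ax}, applied with no functions $w_j$, now shows that $x,t$ are algebraically independent.

Let the \emph{level} $\ell(j)$ be the last position at which $a_j$ is nonzero. Then $q_j\in L_{\ell(j)-1}$, so $u_j$ is algebraic over this field. Since $L_r$ is purely transcendental over it,
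\begin{equation}\label{eq:level}
u_j\in L_{\ell(j)-1},\qquad \psi(u_j)\in L_{\ell(j)}.
\end{equation}

\emph{Step 2: a pole that cannot cancel.} Suppose that $\sum_{j\in J}b_j\psi(u_j)\in\C[x]$, with $J$ nonempty and all $b_j\ne0$. Let $\ell$ be the largest level in $J$, and let $J_\ell$ be the set of indices that attain it. As $\psi$ is odd or even, we may change the signs of the $u_j$ so that $a_{j\ell}>0$ for $j\in J_\ell$.

For $j\in J_\ell$, write $a_j=n_je_j$ with $n_j\ge1$ and $e_j\in\Z^r$ primitive. Fix $j\in J_\ell$ with $n_j$ maximal, and put
\[
\zeta=c_j^{-1/n_j}\exp(\pi\sqrt{-1}/n_j),\qquad P=t^{e_j}-\zeta .
\]
Because $e_j$ is primitive, $P$ is prime in the unique factorization domain $\C[x,t^{\pm1}]$. It divides $1+c_jt^{a_j}$. It involves $t_\ell$, so every nonzero element of $L_{\ell-1}$ has order zero at $P$. By \eqref{eq:level}, $\psi(u_j)$ has a pole at $P$, and the terms of lower level do not.

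Hence $P$ divides $1+c_{j'}t^{a_{j'}}$ for some other $j'\in J_\ell$. Then $t^{a_{j'}}$ is constant on the hypersurface $t^{e_j}=\zeta$, so $a_{j'}$ is a multiple of $e_j$. Our choice of signs gives $e_{j'}=e_j$, and thus $c_{j'}\zeta^{n_{j'}}=-1$. Since $c_{j'}>0$ and $0<n_{j'}\le n_j$, comparing arguments gives $n_{j'}=n_j$. Comparing moduli gives $c_{j'}=c_j$. Therefore $q_{j'}=q_j$, a contradiction.
\end{proof}

\section{Proofs of Theorem~\ref{thm:structure} and Corollary~\ref{cor:rot}}\label{app:structure}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
For the tanh type, all chains and expressions below have degree one. For the erf type, they may have any degree.

Substitute $\sigma(u)=a\psi(u)+bu+c$ throughout the network. By induction, an entry of degree $\delta$ becomes a polynomial of degree at most $\delta$ in $x$ and the units $\psi(u)$ introduced so far. So the preactivations form a chain of degree $\Delta$ that computes $F$.

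If a member $u_j$ is constant, delete it and replace $\psi(u_j)$ by that constant value. If $u_j=\pm u_i$ with $i<j$, delete it and replace $\psi(u_j)$ by $\pm\psi(u_i)$, with the appropriate sign. This yields a reduced chain and increases no degree.

Let $\varphi$ be a scalar function computed by some reduced chain. By Proposition~\ref{prop:indep}, its expression in $x$ and the units of that chain is unique. Let $N(\varphi)$ be the set of all $\pm u_j$ such that $\psi(u_j)$ occurs in this expression.

The set $N(\varphi)$ does not depend on the chain. Indeed, given two reduced chains that compute $\varphi$, concatenate them and reduce as above. This changes each of the two expressions only by renaming variables injectively and changing their signs. By uniqueness in the merged chain, the results coincide.

Let $N(F)$ be the union of these sets over the coordinates of $F$. Let $U(F)$ be the smallest set that contains $N(F)$ and contains $N(u)$ whenever it contains $u$. It depends only on $F$ and $\sigma$. In our reduced chain, keep the members that lie in $U(F)$. Their expressions, and that of $F$, involve only kept members. They therefore form the required chain, and (i) holds.

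For (ii), composing a reduced chain with $g$ gives a reduced chain. The substitution $x\mapsto gx$ is invertible, so it does not change which units occur in an expression. Hence $N(\varphi\circ g)=N(\varphi)\circ g$, and $U(F\circ g)=U(F)\circ g$. The coordinates of $\rho\circ F$ and those of $F$ are affine combinations of each other, so $U(\rho\circ F)=U(F)$. Thus $U(F)\circ g=U(F)$.

For (iii), put $u\in U(F)$ in layer $1$ if $N(u)$ is empty. Otherwise put it one layer above the highest member of $N(u)$. Composition with $g$ preserves layers. Let $u^{(r)}$ be the vector of the $u_j$ in layer $r$, and put
\[
z^{(r)}=\big(x,\psi(u^{(1)}),\dots,\psi(u^{(r)})\big).
\]
Then $u^{(r)}\circ g=R_ru^{(r)}$ for a signed permutation matrix $R_r$. Since $\psi$ is odd or even, $z^{(r)}\circ g=T_rz^{(r)}$, where $T_r$ acts by $g$ on $x$ and by signed permutations on the other blocks.

As the network is plain, $u^{(r+1)}=W_rz^{(r)}$ for an affine map $W_r$. The maps $W_rT_r$ and $R_{r+1}W_r$ agree on the image of $z^{(r)}$. By Proposition~\ref{prop:indep}, this image lies in no affine hyperplane, so the two maps are equal. The same argument applies to the output map, with $\rho$ in place of $R_{r+1}$.
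\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rot}]
The stabilizer of $u\in U(F)$ is closed and has finite index, so it is the whole connected group. For a plain network with $U(F)$ nonempty, $u_1$ is a nonconstant affine function. No such function on $\R^{3\times n}$ is $SO(3)$-invariant. Hence $U(F)$ is empty and $F$ is affine. If $F$ is invariant, it is constant for the same reason.
\end{proof}

\section{Proof of Theorem~\ref{thm:wl}}\label{app:wl}

We first isolate an induction that is used again in Appendix~\ref{app:sep}. Let $G\le S_d$, and let $I$ be a finite set. Suppose that for each $S\subseteq I$ with $|S|\le K$ we are given a subgroup $G_S\le G$ and a relation $\sim_S$ on $\R^d$. Assume that $G_\emptyset=G$ and that the following hold.
\begin{enumerate}
\item[(R1)] If $S\subseteq T$ and $x\sim_Ty$, then $x\sim_Sy$.
\item[(R2)] For each coordinate $i$ there is a set $S$ with $|S|\le2$ such that $x\sim_Sy$ implies $x_i=y_i$.
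\item[(R3)] If $x\sim_Sy$ and $S\subseteq T$ with $|T|\le K$, then there is a random pair $(h,h')$, with both marginals uniform on $G_S$, such that $hx\sim_Th'y$ always holds.
\end{enumerate}

\begin{lemma}\label{lem:game}
Let $k\ge2$ and $(\Delta+1)k\le K$. Let $F$ be a $G$-invariant function computed by a chain $u_1,\dots,u_m$ of degree $\Delta$. Suppose that each $u_j$ is $G_{S_j}$-invariant for some $S_j$ with $|S_j|\le k$. Then $x\sim_\emptyset y$ implies $F(x)=F(y)$.
\end{lemma}

\begin{proof}
Put $u_{m+1}=F$ and $S_{m+1}=\emptyset$. We show by induction on $j$ that $x\sim_{S_j}y$ implies $u_j(x)=u_j(y)$.

Write $S=S_j$ and $u_j=\sum_Mc_MM$. Each monomial $M$ is a product of at most $\Delta$ factors, and each factor is a coordinate or a unit $\psi(u_i)$ with $i<j$. Fix $M$. Let $T$ be the union of $S$ with the sets attached to these factors, by (R2) or by the hypothesis. Then $|T|\le(\Delta+1)k\le K$.

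Take $(h,h')$ from (R3). By (R1), (R2) and the induction hypothesis, $M(hx)=M(h'y)$ always holds. Taking expectations gives $\mathbb{E}_{h\in G_S}M(hx)=\mathbb{E}_{h\in G_S}M(hy)$. Since $u_j$ is $G_S$-invariant,
\[
u_j(x)=\sum_Mc_M\,\mathbb{E}_{h\in G_S}M(hx)=\sum_Mc_M\,\mathbb{E}_{h\in G_S}M(hy)=u_j(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wl}]
Take $I=[n]$ and $G=\Alt(n)$, and let $G_S$ be the pointwise stabilizer of $S$ in $G$. Consider the chain of Theorem~\ref{thm:structure}. The stabilizer in $S_n$ of each $u_j$ has index at most $|U(F)|<\binom nk$. Also $k\le n/4$. By Lemma~\ref{lem:dm}, $u_j$ is $G_{S_j}$-invariant for some $S_j$ with $|S_j|<k$.

Let $\mathcal{W}$ be as in Definition~\ref{def:equiv}, and write $A^\alpha_{ij}=A_{\alpha(i)\alpha(j)}$. Declare $x\sim_Sy$ if $x=A^\alpha$ and $y=B^\beta$ for some $\alpha,\beta\in\Alt(n)$ such that the partial map $\{\alpha(i)\mapsto\beta(i):i\in S\}$ lies in $\mathcal{W}$. Properties (R1) and (R2) are immediate, and $A\sim_\emptyset B$.

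For (R3), we construct $\alpha'$ and $\beta'$ that agree with $\alpha$ and $\beta$ on $S$. Treat the points $i\in T\setminus S$ one at a time. Let $\phi$ be the bijection that Definition~\ref{def:equiv} provides for the current partial map. Choose $\alpha'(i)$ uniformly among the unused values, and set $\beta'(i)=\phi(\alpha'(i))$. The partial map stays in $\mathcal{W}$. Since $\phi$ extends the previous partial map, $\beta'(i)$ is also uniform among the unused values.

Complete $\alpha'$ and $\beta'$ to even permutations uniformly at random. As $|T|\le n-2$, all injections defined on $T$ have the same number of even completions. So $\alpha'$ is uniform on $\alpha G_S$, and $\beta'$ is uniform on $\beta G_S$. Since $A^{\alpha h}=h^{-1}A^\alpha$, this proves (R3). Lemma~\ref{lem:game} gives $F(A)=F(B)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
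We first build the ReLU network. Replace AND by $\ReLU(y+z-1)$ and NOT by $1-y$. This gives a function $\tilde f:[0,1]^d\to[0,1]$ that extends $f$. Define
\begin{align*}
r(z)&=\ReLU(3z-1)-\ReLU(3z-2),\\
\chi(z)&=\ReLU(3z)-2\ReLU(3z-\tfrac32)+\ReLU(3z-3).
\end{align*}
The function $r$ takes values in $[0,1]$. It equals $0$ for $z\le1/3$ and $1$ for $z\ge2/3$. The function $\chi$ is nonnegative, vanishes at $0$ and $1$, and is at least $1$ on $[1/3,2/3]$. Put
\[
F_0(x)=\ReLU\Big(\tilde f\big(r(x_1),\dots,r(x_d)\big)-\sum_i\chi(x_i)\Big).
\]
This network has $T+5d+1$ neurons and equals $f$ on $\{0,1\}^d$. If some $x_i$ lies in $[1/3,2/3]$, then $F_0$ vanishes on the orbit of $x$. Otherwise the argument of $\tilde f$ is Boolean, and the invariance of $f$ gives $F_0(gx)=F_0(x)$. Thus $F_0$ is exactly invariant.

Next we show that ReLU is a locally uniform limit of plain $\sigma$-networks of size at most five. We have $\ReLU(z)=(z+|z|)/2$, and $z\theta(Mz)\to|z|$ locally uniformly as $M\to\infty$. If $\kappa=1$, then $z\theta(Mz)=\psi(Mz)/M$ takes one neuron. If $\kappa=0$, choose $z_0$ with $\psi''(z_0)\ne0$. Then
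\[
z^2=\lim_{\delta\to0}\frac{\psi(z_0+\delta z)+\psi(z_0-\delta z)-2\psi(z_0)}{\delta^2\,\psi''(z_0)}
\]
locally uniformly. A product is a difference of two squares, so $z\psi(Mz)$ is a locally uniform limit of networks with five neurons.

Substitute these approximations for the neurons of $F_0$. We obtain a plain network of size at most $5(T+5d+1)$ that is within $\min\{1/3,\varepsilon/2\}$ of $F_0$ on $[0,1]^d$. It solves $f$ with symmetry error at most $\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\subsection{The Task}

For some $\eta\in(0,1]$ and infinitely many $m$, there is an explicit simple $4$-regular graph $\Gamma=(V,E)$ on $m$ vertices in which every set $X$ of at most $m/2$ vertices has at least $\eta|X|$ outgoing edges \citep{hlw}. Let $E(v)$ be the set of edges at $v$.

The input has one coordinate $x_{vw}(i,j)=x_{wv}(j,i)$ for each edge $vw$ and each pair $i,j\in[8]$. Thus $d=128m$. The group $G=\Alt(8)^V$ acts by
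\[
(gx)_{vw}(i,j)=x_{vw}(g_v^{-1}i,\,g_w^{-1}j),
\]
and $14m\le\log_2|G|\le15m$.

Call a Boolean input \emph{valid} if, for every $v$ and every choice of indices $j_w$ at the neighbors of $v$, the parity of $\sum_{w\sim v}x_{vw}(i,j_w)$ does not depend on $i$. For a valid input, the parity of $\sum_{vw\in E}x_{vw}(i_v,i_w)$ does not depend on $(i_v)\in[8]^V$, as one sees by changing one $i_v$ at a time. Let $f(x)$ be this parity, and put $f(x)=0$ for invalid inputs.

The function $f$ is $G$-invariant. Validity is a conjunction of $m$ conditions, each on $256$ bits, and the parity can be evaluated with all $i_v=1$. So $f$ has a circuit with $\mathcal{O}(m)$ gates. Theorem~\ref{thm:approx} gives the upper bound in (a).

\subsection{Two Families of Inputs}

For $b\in\FF_2^V$, let
\[
X_v^b=\Big\{a\in\FF_2^{E(v)}:\sum_ea_e=b_v\Big\},
\]
a set of eight points. A \emph{$b$-labeling} $\alpha$ is a family of bijections $\alpha_v:[8]\to X_v^b$. It defines the Boolean input
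\[
x^\alpha_{vw}(i,j)=1+\alpha_v(i)_e+\alpha_w(j)_e \pmod 2,\qquad e=vw .
\]
The sum at $v$ in the definition of validity equals $b_v+\sum_{w\sim v}\alpha_w(j_w)_{vw}$ modulo $2$. So $x^\alpha$ is valid. Since $|E|=2m$ is even, $f(x^\alpha)=\sum_vb_v$. Also $x^{\alpha h}=h^{-1}x^\alpha$ for $h\in G$.

Fix $v_0\in V$, and from now on let $b=\mathbf{1}_{v_0}$. Fix a $0$-labeling $\alpha^0$. Fix a $b$-labeling $\beta^0$ such that each $\beta^0_v$ is a translate of $\alpha^0_v$. Then
\[
f(x^{\alpha^0})=0,\qquad f(x^{\beta^0})=1 .
\]
We use only labelings in $\alpha^0G$ and $\beta^0G$. A translation of $X_v^b$ onto itself is the identity or a product of four transpositions, so it is even. Consequently,
\begin{equation}\label{eq:even}
\alpha_v\in\alpha_v^0\Alt(8)\ \text{ and }\ a\in X_v^b
\quad\Longrightarrow\quad
\alpha_v+a\in\beta_v^0\Alt(8).
\end{equation}

\subsection{The Lower Bound in Part (a)}

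Put $I=V$ and $K=\eta m/6$, and let $G_S$ be the product of the factors of $G$ outside $S$.

If $|S|\le K$, then $\Gamma-S$ has a component $C(S)$ with more than $m/2$ vertices. Otherwise, expansion applied to each component would give $\eta(m-|S|)\le4|S|$, and hence $|S|\ge\eta m/5$. This component is unique, and $C(T)\subseteq C(S)$ when $S\subseteq T$ and $|T|\le K$.

For $z\in\FF_2^E$, let $z_v$ be its restriction to $E(v)$, and define $\delta z\in\FF_2^V$ by $(\delta z)_v=\sum_{e\in E(v)}z_e$. Declare $x\sim_Sy$ if $x=x^\alpha$ and $y=x^\beta$ for some $\alpha\in\alpha^0G$ and $\beta\in\beta^0G$, and there are $z\in\FF_2^E$ and $w\in C(S)$ with
\[
\delta z=\mathbf{1}_{v_0}+\mathbf{1}_w,
\qquad
\beta_v=\alpha_v+z_v\quad\text{for all }v\in S .
\]
Taking $z=0$ and $w=v_0$ shows that $x^{\alpha^0}\sim_\emptyset x^{\beta^0}$. Property (R1) follows from $C(T)\subseteq C(S)$. For (R2), take $S$ to be the two ends of the edge $e$ to which the coordinate belongs. The bit $z_e$ is added at both ends and cancels.

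For (R3), choose $w'\in C(T)$ and a path from $w$ to $w'$ inside $C(S)$. Add the indicator of the edges of this path to $z$, and call the result $z'$. Then $\delta z'=\mathbf{1}_{v_0}+\mathbf{1}_{w'}$. The path avoids $S$, so $z_v'=z_v$ for $v\in S$. Since $w'\notin T$, we also have $z'_v\in X_v^b$ for $v\in T$.

Draw $\alpha'$ uniformly from $\alpha G_S$. Put $\beta'_v=\alpha'_v+z'_v$ for $v\in T$. For $v\notin T$, draw $\beta'_v$ independently and uniformly from $\beta^0_v\Alt(8)$. By \eqref{eq:even}, $\beta'$ is uniform on $\beta G_S$. Moreover $x^{\alpha'}\sim_Tx^{\beta'}$ always holds. This proves (R3).

Now let an admissible network of size $s$ and degree $\Delta$ compute a $G$-invariant function $F$ with $F(x^{\alpha^0})\ne F(x^{\beta^0})$. Every exactly invariant solution of $f$ has this property. Put $k=\lfloor2\log_2(2s+2)\rfloor\ge2$.

In the chain of Theorem~\ref{thm:structure}, each $u_j$ has a stabilizer of index at most $2s$. By Lemma~\ref{lem:power}, $u_j$ is $G_{S_j}$-invariant for some $S_j$ with $|S_j|\le k$. Lemma~\ref{lem:game} therefore forces $(\Delta+1)k>K$. Since $\Delta+1\le2\Delta$,
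\begin{equation}\label{eq:lower}
\log_2(2s+2)>\frac{\eta m}{24\Delta}.
\end{equation}
Using $\log_2|G|\le15m$, we get $s\ge\frac12|G|^{c/\Delta}-1$ with $c=\eta/360$. \qed

\subsection{Proof of Part (b)}

Put $n=8m$ and identify $[n]$ with $V\times[8]$, so that $G\le S_n$. Define a linear map $\iota:\R^d\to\R^{n\times n}$ by placing $x_{vw}(i,j)$ in position $((v,i),(w,j))$ and zeros elsewhere. This map is $G$-equivariant. The matrices $A=\iota(x^{\alpha^0})$ and $B=\iota(x^{\beta^0})$ are adjacency matrices of $16$-regular graphs.

These graphs are not isomorphic, by the following argument of \citet{roberson}. A homomorphism from $\Gamma$ to either graph projects to a homomorphism $\varphi:\Gamma\to\Gamma$. The lifts of $\varphi$ to $B$ correspond to the families $a^{(v)}\in\FF_2^{E(\varphi(v))}$ that satisfy
\[
\sum_ea^{(v)}_e=b_{\varphi(v)}\quad(v\in V),
\qquad
a^{(v)}_{\varphi(e)}=a^{(w)}_{\varphi(e)}\quad(e=vw\in E).
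\]
The lifts to $A$ correspond to the solutions of the associated homogeneous system, so there are at least as many. For $\varphi=\mathrm{id}$, adding all the equations shows that there is no lift to $B$, while there is one to $A$. Hence $\Gamma$ has more homomorphisms to $A$ than to $B$.

Let the task be the indicator of being isomorphic to $B$. It has circuits of polynomial size: check that the input is a $16$-regular graph, and then run the polynomial-time isomorphism test for graphs of bounded degree \citep{luks}. Theorem~\ref{thm:approx} gives the upper bound.

If an exactly $S_n$-invariant admissible network $F$ solves this task, then $F\circ\iota$ is $G$-invariant and separates $x^{\alpha^0}$ from $x^{\beta^0}$. It is computed with the same size and degree as $F$. So \eqref{eq:lower} applies, and it gives $s\ge\frac12\,2^{cn/\Delta}-1$. \qed

\end{document}
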